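\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\Nr}{\mathcal N}
\newcommand{\g}{\mathfrak g}
\newcommand{\GG}{\mathfrak G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\zb}{\bar z}

\title{\bf Sharp Regularity of the Free Boundaries in Finite-horizon Consumption and Investment with Costly Income Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

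\begin{abstract}
\noindent
We consider an investor with power utility who cannot borrow against her labor income and may buy additional income at a fixed price until she retires. Ha and Jeon showed that purchases end a time $\tau_p$ before retirement, that the purchase boundary diverges at that moment, and that both free boundaries of the problem are infinitely differentiable. We determine how far this regularity can be improved under their assumptions: constant coefficients, a nonzero risk premium, a finite Merton value, and a price below the value of a perpetuity. Both boundaries are real analytic away from $\tau_p$. Around $\tau_p$, the $n$th derivative of the zero-wealth boundary has supremum norm $\bigl((2+o(1))/(\tau_p\log n)\bigr)^n(n!)^2$. This boundary is therefore of Gevrey order two and of no smaller order. The obstruction is the option to buy income. A time $h$ before purchases end, its value at any fixed wealth--income ratio is $h^{(1+o(1))\tau_p/h}$ as $h\downarrow0$. We also find the exact asymptotics of the purchase boundary, for which only an upper bound was known. Finally, from any fixed earlier state, the probability of a purchase in the last $h$ years in which purchases can occur is $\exp\bigl(-(1+o(1))\tau_p/(4h\log(1/h))\bigr)$. The three rates just given depend only on the interest rate and the price.
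\end{abstract}

\section{Introduction}

When an investor cannot borrow against her labor income, her optimal consumption is governed by a free boundary at zero wealth \citep{HP,EJ}. If she can also pay to raise her income, a second free boundary tells her when to do so. A mandatory retirement date makes the second boundary temporary, because shortly before retirement additional income no longer repays its price. The problem thus changes at a definite moment from one with two free boundaries to one with a single free boundary. This paper measures the trace that the change leaves on the solution.

We work in the model of \citet{HJ}, with power utility, constant market coefficients and a constant price of income, and we keep their assumptions. They identified the final window in which no income is bought. They proved that the purchase boundary tends to infinity as the window approaches, and they bounded its growth from above. Their main regularity result is that both boundaries are infinitely differentiable. For the zero-wealth boundary this includes the start of the window, where no derivative of finite order detects the change of regime. It is natural to ask whether the boundaries are analytic and, if they are not, what regularity they have.

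Our first result locates the purchase boundary. We obtain asymptotic equivalents, with explicit constants, for its position and its speed. The upper bound of Ha and Jeon for the logarithm of the boundary has the correct leading term, and it exceeds the truth by an iterated logarithm. This correction comes from the way in which the zero-wealth boundary vanishes at retirement, at the far end of the window.

The second result concerns the option to buy income. Just before the window the option has strictly positive value and strictly lowers consumption at zero wealth. Both effects vanish to infinite order at the start of the window, and we find matching upper and lower bounds for their logarithms.

The main result gives the exact regularity of the boundaries. They are real analytic at every time other than the start of the window. Around that time we determine the growth of the derivatives of the zero-wealth boundary up to a factor that is subexponential in their order. The boundary belongs to no Gevrey class of order below two, and it is better than Gevrey order two by exactly one logarithm per derivative. The constant in the growth rate depends only on the length of the window.

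The main difficulty is the upper bound for the derivatives. The purchase boundary moves so fast that parabolic scaling suggests a radius of analyticity of about the square of the time to the window. Such a radius would not give the sharp constant. We show that the radius is almost as large as the time to the window itself. The proof uses an integral equation for the speed of the boundary in which the action of the boundary on itself is quadratic in the deviation from a constant speed. This equation is a contraction in complex time, over intervals much longer than the parabolic scale. The matching lower bound follows from the size of the option and the Poisson inequality for a Laplace transform.

Finally, we ask how close to the window an optimal investor makes her last purchase. Purchases occur arbitrarily close to it with positive probability, and we compute the logarithmic asymptotics of this probability. The rate is again independent of preferences and of the risk premium.

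\paragraph{Related literature.}
The closest work is \citet{HJ}. We use its construction of the solution, and we list what we take from it in Proposition~\ref{prop:HJ}. Boundaries that escape to infinity at a critical time also occur with transaction costs \citep{DY,DJLY} and with costly job switching \citep{YJ}. For transaction costs, \citet{Li} proved two-sided bounds on the divergence of the buy boundary as the spread approaches its critical value. We know of no earlier result on the effect of such a boundary on the regularity of the other one. In the theory of obstacle problems, entry from infinity is the instantaneous shrinking of the support found by \citet{BF} and \citet{EK}. The idea that such an interface stays near a level set of the initial datum comes from that literature.

Analyticity of the free boundary in the one-dimensional Stefan problem is due to \citet{F76}, and Gevrey regularity of order two in time for nonlinear parabolic equations to \citet{KN}. Our proof of analyticity away from the start of the window is a standard use of the parameter method of \citet{A}. The barrier in Section~\ref{sec:speed} adapts the directional monotonicity argument for obstacle problems, as in \citet{CPS}. The passage from a bound on a holomorphic map to a contraction is the idea of \citet{EH}. The use of the Poisson inequality is classical in the theory of quasianalytic classes \citep{Ko}.

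\paragraph{Organization.}
Section~\ref{sec:model} recalls the model and states the results. Section~\ref{sec:entry} studies the entry of the purchase boundary. Section~\ref{sec:effects} treats the value of the option and the last purchase. Section~\ref{sec:regularity} proves the regularity theorem, and Section~\ref{sec:conclusion} concludes. Two elementary estimates are proved in the appendix.

\section{Model and main results}\label{sec:model}

\subsection{Market, income and preferences}
The interest rate is $r>0$. One stock, driven by a Brownian motion $B$, has volatility $\sigma>0$ and market price of risk $\theta$. Until the retirement date $T$ the investor chooses adapted processes for consumption $c\ge0$, the amount $\pi$ held in the stock, and a nondecreasing income rate $\Xi$. A unit of income flow costs $p>0$. Her wealth
\[
 \mathrm dX_s=(rX_s+\sigma\theta\pi_s-c_s+\Xi_s)\dd s+\sigma\pi_s\dd B_s-p\dd\Xi_s,\qquad X_{t-}=x\ge0,\quad \Xi_{t-}=\xi>0,
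\]
must stay nonnegative. With discount rate $\beta>0$ and risk aversion $\gamma>0$, the value function is
\[
 V(t,x,\xi)=\sup\,\mathbb E\Bigl[\int_t^T\ee^{-\beta(s-t)}\frac{c_s^{1-\gamma}}{1-\gamma}\dd s+\ee^{-\beta(T-t)}\frac{K^{-\gamma}X_T^{1-\gamma}}{1-\gamma}\Bigr],
 \qquad K=r+\frac{\beta-r}{\gamma}+\frac{\gamma-1}{2\gamma^2}\theta^2 .
\]
The terminal payoff is the Merton value. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$\gamma\ne1$, $\theta\ne0$, $K>0$ and $rp<1$.
\end{assumption}

\subsection{Main results}
Let $\tau=T-t$ and $z=x/\xi$, so that $V=\xi^{1-\gamma}v(\tau,z)$. Put
\[
 a=\frac{\theta^2}{2\gamma^2},\qquad b_0=r-K-a,\qquad \kappa=1-rp,\qquad \varphi(\tau)=\frac{1-\ee^{-r\tau}}r,\qquad \tau_p=-\frac{\log\kappa}{r}.
\]
Then $\varphi(\tau_p)=p$. \citet{HJ} showed that no income is bought when $\tau\le\tau_p$. For $\tau>\tau_p$ income is bought when $z$ reaches a finite threshold $\zb(\tau)$. If $\lambda(\tau,z)$ denotes the optimal consumption--income ratio, the \emph{zero-wealth boundary} is $L(\tau)=\lambda(\tau,0)$ and the \emph{purchase boundary} is $H(\tau)=\lambda(\tau,\zb(\tau))$. A superscript $0$ refers to the frozen-income problem, in which $\Xi$ is constant. Throughout we write
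\[
 h=\tau-\tau_p,\qquad \ell=\log(1/h).
\]
Ha and Jeon proved that $L\in C^\infty((0,\infty))$, that $H\in C^\infty((\tau_p,\infty))$, and that
\begin{equation}\label{eq:HJbound}
 \log H(\tau)\le|b_0|\tau+2\sqrt{a\tau\log(C/h)}\qquad\text{for small }h>0 .
\end{equation}

\begin{theorem}\label{thm:entry}
Let Assumption~\ref{ass} hold. As $h\downarrow0$,
\begin{equation}\label{eq:entry}
 H(\tau)\sim K\ee^{-1-b_0\tau_p}\sqrt{\frac{\tau_p}{a\ell}}\,\exp\bigl(2\sqrt{a\tau_p\ell}\,\bigr),\qquad
 \frac{H'(\tau)}{H(\tau)}\sim-\frac1h\sqrt{\frac{a\tau_p}{\ell}},\qquad \zb(\tau)\sim\frac{H(\tau)}K .
\end{equation}
\end{theorem}

Thus the right side of \eqref{eq:HJbound} exceeds the left side by $\frac12\log\ell+O(1)$. The next theorem gives the size of the effects of the purchase option.

\begin{theorem}\label{thm:flat}
Let Assumption~\ref{ass} hold and fix $z\ge0$. As $h\downarrow0$,
\begin{align*}
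 L^0(\tau)-L(\tau)&=\exp\Bigl(-\frac1{4ah}\Bigl[\log\frac{H(\tau)}{L(\tau_p)}+o(1)\Bigr]^2\Bigr),\\
 v(\tau,z)-v^0(\tau,z)&=\exp\Bigl(-\frac1{4ah}\Bigl[\log\frac{H(\tau)}{\lambda(\tau_p,z)}+o(1)\Bigr]^2\Bigr).
\end{align*}
In particular, both differences are positive for small $h$ and have the form $h^{(1+o(1))\tau_p/h}$.
\end{theorem}

Recall that a function is of Gevrey order $s$ on an interval if its $n$th derivative is bounded there by $C^{n+1}(n!)^s$ for all $n$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $L^0$ is real analytic on $(0,\infty)$, $L$ is real analytic on $(0,\infty)\setminus\{\tau_p\}$, and $H$ and $\zb$ are real analytic on $(\tau_p,\infty)$.
\item For every compact interval $I\subset(0,\infty)$ with $\tau_p$ in its interior,
\begin{equation}\label{eq:main}
 \max_{\tau\in I}|L^{(n)}(\tau)|=\Bigl(\frac{2+o(1)}{\tau_p\log n}\Bigr)^{n}(n!)^2\qquad(n\to\infty).
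\end{equation}
In particular, $L$ is of Gevrey order $2$ on $I$ and of no order $s<2$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:main} holds along the full sequence of integers. Hence $L$ satisfies bounds $|L^{(n)}|\le C^{n+1}M_n$ on $I$, for a positive sequence $(M_n)$, if and only if $\liminf M_n^{1/n}n^{-2}\log n>0$. This identifies the smallest Denjoy--Carleman class that contains $L$.

The last result concerns the optimal income process $\Xi^*$ of \citet{HJ}.

\begin{theorem}\label{thm:last}
Let Assumption~\ref{ass} hold. For every fixed initial state $(t,x,\xi)$ with $t<T-\tau_p$,
\[
 \log\mathbb P\bigl(\Xi^*_T>\Xi^*_{T-\tau_p-h}\bigr)\sim-\frac{\tau_p}{4h\log(1/h)}\qquad(h\downarrow0).
\]
\end{theorem}

\section{Entry of the purchase boundary}\label{sec:entry}

This section proves Theorem~\ref{thm:entry}. We recall the dual problem, compute the tail of the shadow price of income at $\tau=\tau_p$, and show that the purchase boundary follows the level sets of this tail. From now on $c$ and $C$ denote positive constants that may change from line to line.

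\subsection{The dual problem}
We use the variable $\zeta=\log\lambda$ and write $\zeta_L=\log L$ and $\zeta_H=\log H$, with $\zeta_H=\infty$ for $\tau\le\tau_p$. Let $\Nr=\{(\tau,\zeta):\zeta_L(\tau)<\zeta<\zeta_H(\tau)\}$ and
\[
 \PP=\partial_\tau-a\partial_{\zeta\zeta}-b_0\partial_\zeta+r,\qquad
 \g(u,y)=\frac{\ee^{-ru}}{\sqrt{4\pi au}}\exp\Bigl(-\frac{(y+b_0u)^2}{4au}\Bigr),\qquad \GG(u,y)=\int_{-\infty}^y\g(u,y')\dd y' .
\]
The kernel $\g$ is the fundamental solution of $\PP$. The next proposition collects results of \citet{HJ}: Theorems 2.4, 2.5, 2.8, 3.1, 3.5 and 3.12, Lemma 3.3, Corollary 3.8, and Sections 3.4 and 4.1 of that paper.

\begin{proposition}[Ha and Jeon]\label{prop:HJ}
There are functions $F\in C^{1,2}$, $\X,Q\in C^1$ and $W\in C^0$ on $(0,\infty)\times\R$, related by
\begin{equation}\label{eq:relations}
 \gamma\X=F_\zeta-\gamma F,\qquad Q=F-F_\zeta,\qquad W=\X_\zeta-\X=Q-Q_\zeta/\gamma,
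\end{equation}
with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item $\X\ge0$ and $v(\tau,z)=\min_\zeta\ee^{-\gamma\zeta}(F(\tau,\zeta)+z)$. The minimum is attained where $\X=z$. For $z>0$ this point is $\log\lambda(\tau,z)>\zeta_L(\tau)$, and it is continuous in $\tau$.
\item In $\Nr$ we have $\PP F=\frac\gamma{1-\gamma}\ee^\zeta+1$, $\PP\X=\ee^\zeta-1$ and $\PP Q=\PP W=1$. For $\zeta\le\zeta_L$, $\X=W=0$. For $\zeta\ge\zeta_H$, $Q=W=p$ and $\X=d(\tau)\ee^\zeta-p$, where
\[
 d'=1-Kd+\frac{(1-\gamma)\kappa}{\gamma H},\qquad d(\tau_p+)=\frac1K,\qquad \zb=dH-p .
\]
\item $W$ is smooth in $\Nr$ up to both free boundaries and across $\tau=\tau_p$, and $Q$ is smooth in $\Nr$ up to $\zeta_H$. Moreover $W_\zeta(\tau,\zeta_L+)=(1-L)/a$ and $Q_{\zeta\zeta}(\tau,\zeta_H-)=-\kappa/a$. We have $0\le W\le Q\le p$ and, locally uniformly in $\tau$, $0\le W_\zeta\le C$ and $\X\le C\ee^\zeta$.
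\item $0<L<1$, $L(\tau)\le K\tau$ on $(0,\tau_p]$, and $L(\tau)\sim K\tau$ as $\tau\downarrow0$. As $h\downarrow0$, $\zeta_H\to\infty$ and $\zeta_H\le C\sqrt\ell$.
\item With the second integral absent for $\tau\le\tau_p$,
\[
 W(\tau,\zeta)=\int_0^\tau\bigl[\GG-(1-L(s))\g\bigr](\tau-s,\zeta-\zeta_L(s))\dd s-\kappa\int_{\tau_p}^\tau\bigl[\GG-\g/\gamma\bigr](\tau-s,\zeta-\zeta_H(s))\dd s .
\]
\item The frozen-income functions satisfy \eqref{eq:relations}, \textup{(a)--(c)} and \textup{(e)} without the upper boundary, and with $Q^0\le\varphi$ in place of $Q\le p$. They agree with $F,\X,Q,W$ for $\tau\le\tau_p$. The boundary $L^0<1$ is smooth and nondecreasing, and $\X^0_\tau$, $W^0_\zeta$ and $W^0_{\zeta\zeta}$ are bounded on $\zeta>\zeta_L^0(\tau)$ for each $\tau$. For small $h>0$ we have $L\le L^0$, and $W\ge W^0$ on $\zeta\le\zeta_H$.
\item The inverse $\zeta=\rho(h,w)$ of $w=W(\tau,\zeta)$ is smooth on $(0,\infty)\times[0,p]$. It has $\rho_w>0$, $\rho(h,0)=\zeta_L$ and $\rho(h,p)=\zeta_H$, and it solves
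\[
 \rho_h=\mathcal A(\rho):=\frac{a\rho_{ww}}{\rho_w^2}-b_0-(1-rw)\rho_w,\qquad \rho_w(h,0)=\frac a{1-\ee^{\rho(h,0)}},\qquad \rho_w(h,p)=\frac{a\gamma}\kappa .
\]
\item Along the optimal strategy, $\log(c^*_s/\Xi^*_s)$ is a Brownian motion with a constant drift $\nu$ and diffusion term $(\theta/\gamma)\dd B_s$, reflected at $\zeta_L(T-s)$ and $\zeta_H(T-s)$. After the initial time, the increments of $\log\Xi^*$ are those of the upper regulator.
\end{enumerate}
\end{proposition}

Below, (a)--(h) refer to this proposition.

\subsection{The tail of the shadow price}
The function $Q$ is the shadow price of income. Put $Y=p-Q$. Then $Y\ge0$, $\PP Y=-\kappa$ in $\Nr$, and $Y=Y_\tau=Y_\zeta=0$ for $\zeta\ge\zeta_H$. Since $Q$ is bounded, \eqref{eq:relations} gives $Q(\tau,\zeta)=\gamma\int_0^\infty\ee^{-\gamma x}W(\tau,\zeta+x)\dd x$. This average maps $\GG-\g/\gamma$ to $\GG$. Using (e) and $\int_\R\g(u,y)\dd y=\ee^{-ru}$, we obtain for $\tau\ge\tau_p$
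\begin{align}
 Y(\tau,\zeta)&=Z(\tau,\zeta)+p-\varphi(\tau)+\kappa\int_{\tau_p}^\tau\GG(\tau-s,\zeta-\zeta_H(s))\dd s,\label{eq:Y}\\
 Z(\tau,\zeta)&=\int_0^\tau\!\!\int_0^\infty\bigl[1-\ee^{-\gamma x}+\gamma(1-L(s))\ee^{-\gamma x}\bigr]\,\g(\tau-s,\zeta-\zeta_L(s)+x)\dd x\dd s.\label{eq:Z}
\end{align}
On bounded time intervals the bracket in \eqref{eq:Z} lies between two positive constants. Let $Z_0=Z(\tau_p,\cdot)=Y(\tau_p,\cdot)$.

\begin{lemma}\label{lem:tail}
Put $\Psi(\zeta)=\zeta+\log\zeta+1+b_0\tau_p-\log(2K\tau_p)$. As $\zeta\to\infty$,
\[
 Z_0(\zeta)=\exp\Bigl(-\frac{(\Psi(\zeta)+o(1))^2}{4a\tau_p}\Bigr),\qquad
 \frac{Z_0^{(j)}(\zeta)}{Z_0(\zeta)}\sim\Bigl(-\frac{\zeta}{2a\tau_p}\Bigr)^j\quad(j=1,2).
\]
\end{lemma}

\begin{proof}
Write $u=\tau_p-s$ and $y=\zeta-\zeta_L(s)+x+b_0u$. The integrand in \eqref{eq:Z} is comparable to $u^{-1/2}\ee^{-y^2/(4au)}$. By (d), $y\ge\zeta-C$ and $\zeta_L(s)\le\log(Ks)$. Since $\sqrt{\tau_p/u}\ge1+s/(2\tau_p)$,
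\[
 y\sqrt{\tau_p/u}\ge\zeta+b_0\tau_p-\log(Ks)+\frac{(\zeta-C)s}{2\tau_p}\ge\Psi(\zeta)-o(1),
\]
where the last step minimizes over $s>0$. We use this at $x=0$ and integrate the Gaussian in $x$. This gives $Z_0\le C\exp(-(\Psi-o(1))^2/(4a\tau_p))$.

On the set where $|s-2\tau_p/\zeta|\le\zeta^{-2}$ and $x\le1/\zeta$, the relation $L(s)\sim Ks$ gives $y\sqrt{\tau_p/u}=\Psi+o(1)$. Hence $Z_0\ge c\zeta^{-3}\exp(-(\Psi+o(1))^2/(4a\tau_p))$. Constants and powers of $\zeta$ are absorbed in the term $o(1)$, which proves the first formula.

Differentiation in $\zeta$ inserts the factors $-y/(2au)$ and $y^2/(2au)^2-1/(2au)$. Both are $O((y^2/u)^2)$. Fix a small $\eps>0$. Where $s>\eps\tau_p$ or $y>(1+\eps)\zeta$, we have $y^2/u\ge(1+\eps/2)\zeta^2/\tau_p$ for large $\zeta$. This region contributes
\[
 O\bigl(\exp(-(1+\eps/4)\zeta^2/(4a\tau_p))\bigr)=o(Z_0)
\]
to each of $Z_0$, $Z_0'$ and $Z_0''$. Elsewhere $1/u$ is bounded and $y/(2au)=(1+O(\eps))\zeta/(2a\tau_p)$. Letting $\eps\downarrow0$ proves the second formula.
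\end{proof}

\subsection{Speed and position}\label{sec:speed}
Let $\omega(\tau)=-\zeta_H'(\tau)$ be the speed of the purchase boundary.

\begin{proposition}\label{prop:speed}
$\omega(\tau)\,|Z_0'(\zeta_H(\tau))|\to\kappa$ as $h\downarrow0$.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$. Let $\tau_1=\tau_p+h_1$ with $h_1$ small, and put
\[
 \zeta_*=\zeta_H(\tau_1),\qquad \omega_\pm=\frac{(1\pm\eps)\kappa}{|Z_0'(\zeta_*)|},\qquad N_\pm=\pm(Y_\tau-\omega_\pm Y_\zeta).
\]
By (d) and Lemma~\ref{lem:tail}, $\omega_\pm\le h_1^{-C}$. By \eqref{eq:relations}, (b) and (c), the functions $Y$, $Y_\zeta$, $Y_{\zeta\zeta}$ and $Y_\tau$ are bounded in $\Nr\cap\{0\le h\le1\}$. Hence $|N_\pm|\le Ch_1^{-C}$ there.

Take $\zeta_1\in(\zeta_*-h_1^{1/3},\zeta_*)$. On the set
\[
 \mathcal O=\{\tau_p<\tau\le\tau_1,\ |\zeta-\zeta_1|<h_1^{1/3},\ \zeta<\zeta_H(\tau)\}\subset\Nr
\]
consider
\[
 \Theta=N_\pm-Y+q,\qquad q=h_1^2\,\ee^{2ah/h_1}(\cosh y-1),\qquad y=(\zeta-\zeta_1)/\sqrt{h_1}.
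\]
For small $h_1$,
\[
 \PP q\ge h_1\ee^{2ah/h_1}\bigl(a\cosh y-2a-b_0\sqrt{h_1}\sinh y\bigr)\ge-2a\ee^{2a}h_1 ,
\]
so $\PP\Theta=\kappa+\PP q>0$ in $\mathcal O$.

We check the parabolic boundary. On the free boundary $\Theta=q\ge0$. On the sides $|\zeta-\zeta_1|=h_1^{1/3}$ we have $q\ge h_1^2(\cosh h_1^{-1/6}-1)$, which exceeds $|N_\pm|+Y$. At $\tau=\tau_p$, Lemma~\ref{lem:tail} gives $Y=o(1)$ and $Y_\tau=aZ_0''+b_0Z_0'-rZ_0-\kappa=-\kappa+o(1)$. It also gives $Z_0'(\zeta)/Z_0'(\zeta_*)\to1$, because $|Z_0''/Z_0'|\le C\zeta_*$ and $\zeta_*h_1^{1/3}\to0$. Hence $N_\pm-Y=\eps\kappa+o(1)>0$ there.

The minimum principle yields $\Theta\ge0$. Since $q(\tau_1,\zeta_1)=0$, we get $N_\pm(\tau_1,\zeta_1)\ge0$. Thus $N_\pm(\tau_1,\cdot)$ is nonnegative to the left of $\zeta_*$ and vanishes at $\zeta_*$, so its left derivative at $\zeta_*$ is nonpositive. At that point $Y_{\zeta\zeta}=\kappa/a$, and differentiating $Y_\zeta(\tau,\zeta_H(\tau))=0$ gives $Y_{\tau\zeta}=\omega\kappa/a$. Therefore $\omega_-\le\omega(\tau_1)\le\omega_+$.
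\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
By Proposition~\ref{prop:speed}, the derivative of $Z_0(\zeta_H(\tau))$ tends to $\kappa$. The function itself tends to zero, so
\begin{equation}\label{eq:level}
 Z_0(\zeta_H(\tau))\sim\kappa h .
\end{equation}
Lemma~\ref{lem:tail} now gives $\Psi(\zeta_H)=2\sqrt{a\tau_p\ell}+o(1)$. In particular $\zeta_H\sim2\sqrt{a\tau_p\ell}$, and then
\[
 \zeta_H=2\sqrt{a\tau_p\ell}-\log\bigl(2\sqrt{a\tau_p\ell}\,\bigr)+\log(2K\tau_p)-1-b_0\tau_p+o(1).
\]
This is the first relation in \eqref{eq:entry}. The second follows from $\omega\sim\kappa/|Z_0'(\zeta_H)|\sim2a\tau_p/(h\zeta_H)$, and the third from (b).
\end{proof}

In particular $H$ is strictly decreasing for small $h$. We use this below without further mention.

\section{Effects of the purchase option}\label{sec:effects}

\subsection{The value of the option}
The difference $\Omega=W-W^0$ solves a linear problem with a Robin inequality on the frozen-income boundary. Fix a small $h_*>0$ and let
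\[
 \mathcal D=\{0<h\le h_*,\ \zeta_L^0(\tau)\le\zeta\le\zeta_H(\tau)\}.
\]
By (b) and (f), $\Omega\ge0$ on $\mathcal D$ and $\PP\Omega=0$ in its interior. Put $\Delta=\zeta_L^0-\zeta_L\ge0$. Expanding $W$ at $\zeta_L$ and using (c), we find
\[
 \Omega(\tau,\zeta_L^0)=\frac{1-L}{a}\Delta+O(\Delta^2),\qquad \Omega_\zeta(\tau,\zeta_L^0+)=\frac{L^0-L}a+O(\Delta).
\]
Hence, for some $C_0>0$,
\begin{equation}\label{eq:robin}
 c\,(L^0-L)\le\Omega\le C\,(L^0-L),\qquad |\Omega_\zeta|\le C_0\Omega\qquad\text{on }\zeta=\zeta_L^0(\tau).
\end{equation}

\begin{lemma}\label{lem:Omega}
For each $M>0$, uniformly for $\zeta_L^0(\tau)\le\zeta\le M$ as $h\downarrow0$,
\begin{equation}\label{eq:Omega}
 \Omega(\tau,\zeta)=\exp\Bigl(-\frac{(\zeta_H(\tau)-\zeta+o(1))^2}{4ah}\Bigr).
\end{equation}
The function $J=F-F^0$ satisfies the same upper bound. It satisfies the same lower bound for $\zeta_L^0(\tau)+h\le\zeta\le M$.
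\end{lemma}

\begin{proof}
Factors between $h^{C}$ and $h^{-C}$ are absorbed in the term $o(1)$ of \eqref{eq:Omega}.

\emph{Upper bound.} Fix $\delta>0$, let $\tau_1=\tau_p+h_1$ with $h_1$ small, and put $\zeta_*=\zeta_H(\tau_1)$ and $\zeta_1=\zeta_L(\tau_p)+\delta$. On the compact set $\{\tau_p\le\tau\le\tau_1,\ \zeta_L^0\le\zeta\le\zeta_*\}$ let
\[
 \psi=\ee^{(ak^2+|b_0|k)h}\cosh\bigl(k(\zeta-\zeta_1)\bigr),\qquad k>0 .
\]
Then $\PP\psi>0$. On the left side, $\psi_\zeta/\psi\le-k\tanh(k\delta/2)<-C_0$ for large $k$. Also $\Omega=0$ at $\tau_p$. By the maximum principle and \eqref{eq:robin}, a positive maximum of $\Omega/\psi$ can only be attained on $\zeta=\zeta_*$. Since $|\zeta-\zeta_1|\le\zeta-\zeta_1+2\delta$ and $|b_0|h_1\le\delta$,
\[
 \Omega(\tau_1,\zeta)\le2\max_{\tau_p\le\tau\le\tau_1}\Omega(\tau,\zeta_*)\cdot\exp\bigl(ak^2h_1-k(\zeta_*-\zeta-3\delta)\bigr).
\]
The maximum is at most $p$. The choice $k=(\zeta_*-\zeta-3\delta)/(2ah_1)$ gives the upper bound, because $\delta$ is arbitrary.

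\emph{A bound on the purchase boundary.} By (e) and (f), $U=\varphi-W^0$ is the potential of a positive measure, and it is nonincreasing in $\zeta$. Discarding the mass after $\tau_p$ gives, for small $h$,
\[
 U(\tau,\cdot)\ge\g(h,\cdot)*U(\tau_p,\cdot)\ge\tfrac13U(\tau_p,\cdot)=\tfrac13\bigl(Z_0-Z_0'/\gamma\bigr).
\]
By \eqref{eq:level} and Lemma~\ref{lem:tail}, $|Z_0'(\zeta_H)|/h\to\infty$. Since $\varphi(\tau)-p\le\kappa h$, we may reduce $h_*$ so that
\[
 \Omega(\tau,\zeta_H)=U(\tau,\zeta_H)-(\varphi(\tau)-p)\ge h\qquad(0<h\le h_*).
\]

\emph{Lower bound.} Now let
\[
 \psi(\tau,\zeta)=\int_{\tau_p}^\tau(s-\tau_p)\,\g(\tau-s,\zeta-\zeta_H(s))\dd s .
\]
This function is continuous and solves $\PP\psi=0$ inside $\mathcal D$. If $h_*$ is small, then $\psi\le Ch^{3/2}\le h$. On $\zeta=\zeta_L^0$ we have $\psi_\zeta\ge C_0\psi$, because $\g_y/\g\ge1/h$ in the integrand.

Suppose that $\psi-\Omega$ is positive somewhere in $\mathcal D$. It then attains a positive maximum, because $\psi-\Omega\le h$. The maximum is not on $\zeta_H$ by the previous step, and not in the interior because $r>0$. On $\zeta_L^0$ we would have $(\psi-\Omega)_\zeta\ge C_0(\psi-\Omega)>0$, which is also impossible. Hence $\Omega\ge\psi$.

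Restrict the integral to $h/\ell\le s-\tau_p\le2h/\ell$. There $\tau-s=h(1+O(1/\ell))$, and $\zeta_H(s)=\zeta_H(\tau)+o(1)$ by Theorem~\ref{thm:entry}. Since $\zeta_H/\ell\to0$, the lower bound in \eqref{eq:Omega} follows.

\emph{The function $J$.} Taking $z=\X^0(\tau,\zeta)$ in (a) and using $v^0\le v$ gives $J\ge0$. By \eqref{eq:relations}, on $\mathcal D$,
\[
 \X-\X^0=\int_{-\infty}^\zeta\ee^{\zeta-\eta}\,\Omega(\tau,\eta)\dd\eta\ge0,\qquad J_\zeta=\gamma(J+\X-\X^0)\ge0,\qquad J_{\zeta\zeta}\ge\gamma\Omega .
\]
Taylor's formula gives $J(\tau,\zeta)\ge\frac12\gamma h^2\min_{[\zeta-h,\zeta]}\Omega(\tau,\cdot)$, which proves the lower bound. The proof of the upper bound applies to $J$ as well. Indeed, $\PP J=0$, $J=0$ at $\tau_p$, $J_\zeta\ge0$ on the left side, and $J(\tau,\zeta_*)\le C\ee^{\zeta_*}\le1/h_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The formula for $L^0-L$ follows from \eqref{eq:robin} and \eqref{eq:Omega}. For $z>0$ write $\lambda=\lambda(\tau,z)$ and $\lambda^0=\lambda^0(\tau,z)$. By (a),
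\[
 \lambda^{-\gamma}J(\tau,\log\lambda)\le v-v^0\le(\lambda^0)^{-\gamma}J(\tau,\log\lambda^0).
\]
Both $\lambda$ and $\lambda^0$ tend to $\lambda(\tau_p,z)>L(\tau_p)$, so Lemma~\ref{lem:Omega} applies.

For $z=0$ we have $v=L^{-\gamma}F(\tau,\zeta_L)$. At $\zeta_L$, \eqref{eq:relations} gives $F_\zeta=\gamma F$ and $F_{\zeta\zeta}=\gamma^2F$. Since $a\gamma^2+b_0\gamma-r=-\beta$, the equation for $F$ becomes
\[
 v_\tau(\tau,0)+\beta v(\tau,0)=L^{-\gamma}+\frac{\gamma}{1-\gamma}L^{1-\gamma}.
\]
The same equation links $v^0$ and $L^0$. The right side has derivative $-\gamma L^{-\gamma-1}(1-L)<0$ with respect to $L$. Hence $v(\tau,0)-v^0(\tau,0)$ is comparable to $\int_{\tau_p}^\tau(L^0-L)\dd s$. The upper bound follows because $H$ is decreasing, and the lower bound follows by integrating over $[\tau-h^2,\tau]$.

The last assertion of the theorem follows from $\zeta_H^2\sim4a\tau_p\ell$.
\end{proof}

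\subsection{The last purchase}
To buy income late, the state must keep up with the receding boundary over a whole range of time scales. The rate in Theorem~\ref{thm:last} is the energy of this path.

\begin{proof}[Proof of Theorem~\ref{thm:last}]
We measure time backward from $T_p=T-\tau_p$. Let $\mathsf x(s)$ be the value of $\log(c^*/\Xi^*)$ at the date $T_p-s$, and put
\[
 \eta(s)=\zeta_H(\tau_p+s),\qquad \mathsf b(s)=\nu s+\frac\theta\gamma\bigl(B_{T_p}-B_{T_p-s}\bigr).
\]
The process $\mathsf b$ is a Brownian motion with drift $\nu$ and variance $2a$ per unit time. By (h), for $s_0<s$ the difference $\mathsf x(s_0)-\mathsf x(s)$ equals $\mathsf b(s)-\mathsf b(s_0)$, plus the increment of the lower regulator, minus that of the upper regulator. Let $A_h$ be the event in the theorem.

\emph{Upper bound.} Let $A_h'$ be the event that $\mathsf x(s_0)=\eta(s_0)$ for some $s_0\in[h/2,h]$. Fix $M>1$ and $\delta\in(0,1)$. Suppose first that, on $A_h'$, the process $\mathsf x$ meets the lower boundary in $(s_0,Mh]$. At the smallest such $s$ we have $\mathsf b(s)-\mathsf b(s_0)\ge\eta(s_0)\ge1$. This has probability at most $C\ee^{-c/h}$. Otherwise, Theorem~\ref{thm:entry} gives, for small $h$ and all $s\in[s_0,Mh]$,
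\[
 \mathsf b(s)-\mathsf b(s_0)-\nu(s-s_0)\ge\eta(s_0)-\eta(s)-\nu(s-s_0)\ge(1-\delta)\sqrt{a\tau_p/\ell}\,\log(s/s_0).
\]
The process $u\mapsto\sqrt{\ell/(a\tau_p)}\,(\mathsf b(hu)-\nu hu)$ is a Brownian motion with variance $2h\ell/\tau_p$. In the second case it lies in the closed set
\[
 \mathcal C=\bigl\{\phi\in C[0,M]:\ \phi(u)-\phi(u_0)\ge(1-\delta)\log(u/u_0)\text{ on }[u_0,M]\text{ for some }u_0\in[\tfrac12,1]\bigr\}.
\]
For absolutely continuous $\phi\in\mathcal C$, integration by parts gives $\int_{u_0}^M\phi'u^{-1}\dd u\ge(1-\delta)\int_{u_0}^Mu^{-2}\dd u$. By the Cauchy--Schwarz inequality, $\int\phi'^2\ge(1-\delta)^2(1-1/M)$.

Schilder's theorem \citep[Theorem 5.2.3]{DZ} states that a Brownian motion with variance $\eps\downarrow0$ lies in a closed set $\mathcal C$ with probability at most $\exp(-(\inf_{\mathcal C}\frac12\int\phi'^2-o(1))/\eps)$. Letting $\delta\downarrow0$ and $M\to\infty$, we get
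\[
 \log\mathbb P(A_h')\le-(1-o(1))\frac{\tau_p}{4h\ell}.
\]
Finally $A_h\subset\bigcup_{j\ge0}A'_{2^{-j}h}$, and halving a small $h$ multiplies $1/(h\ell)$ by at least $3/2$. Hence $A_h$ obeys the same bound.

\emph{Lower bound.} Fix $\delta\in(0,1)$ and put $s_0=(1-\delta)h$, $s_1=\sqrt h$ and
\[
 \phi(s)=(1+\delta)\bigl(\eta(s_0)-\eta(s)\bigr)+\bigl(\eta(s_1)-\zeta_L(\tau_p+s_1)\bigr)\frac{s-s_0}{s_1-s_0}.
\]
Let $G$ be the event that $|\mathsf b(s)-\mathsf b(s_0)-\phi(s)|\le h^{1/5}$ on $[s_0,s_1]$. A centered Brownian motion stays within $h^{1/5}$ of zero for a time $\sqrt h$ with probability tending to one. The Cameron--Martin formula and Jensen's inequality on this symmetric event give
\[
 \mathbb P(G)\ge\frac12\exp\Bigl(-\frac1{4a}\int_{s_0}^{s_1}(\phi'-\nu)^2\dd s\Bigr)=\exp\Bigl(-\frac{(1+\delta)^2+o(1)}{1-\delta}\,\frac{\tau_p}{4h\ell}\Bigr).
\]
Here we used $\int_{s_0}^{s_1}\eta'^2\sim a\tau_p/(s_0\ell)$, which follows from Theorem~\ref{thm:entry}. The linear part of $\phi$ has energy $O(\ell/\sqrt h)$ and is negligible.

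For $s\in[h,s_1]$ we have $\delta(\eta(s_0)-\eta(s))\ge c\delta^2/\sqrt\ell>h^{1/5}$. Hence, on $G$,
\[
 \mathsf b(s)-\mathsf b(s_0)>\eta(s_0)-\eta(s)\quad(h\le s\le s_1),\qquad \mathsf b(s_1)-\mathsf b(s_0)>\eta(s_0)-\zeta_L(\tau_p+s_1).
\]
Suppose that $G$ occurs and $A_h$ does not. Let $s$ be the smallest point of $[h,s_1]$ with $\mathsf x(s)=\eta(s)$, or $s=s_1$ if there is none. The upper regulator is constant between $s_0$ and $s$, so
\[
 \mathsf x(s_0)\ge\mathsf x(s)+\mathsf b(s)-\mathsf b(s_0)>\eta(s_0).
\]
This is impossible. Thus $G\subset A_h$, and we let $\delta\downarrow0$.
\end{proof}

\section{Regularity of the free boundaries}\label{sec:regularity}

This section proves Theorem~\ref{thm:main}. We derive an integral equation for the speed of each boundary. The first equation expresses $L$ as a holomorphic function of a forcing term generated by $H$, and it controls $L^{(n)}$ for $h$ up to about $1/n$. The two equations together extend $L$ to complex times and control $L^{(n)}$ for larger $h$.

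\subsection{Integral equations for the speeds}
We use the jump relation for single layer potentials \citep[Chapter 8]{F64}. If $\eta$ is a $C^1$ curve and $\psi$ is continuous, then $\Sigma(\tau,\zeta)=\int^\tau\g(\tau-s,\zeta-\eta(s))\psi(s)\dd s$ satisfies
\begin{equation}\label{eq:jump}
 \Sigma_\zeta(\tau,\eta(\tau)\pm)=\mp\frac{\psi(\tau)}{2a}+\int^\tau\g_y(\tau-s,\eta(\tau)-\eta(s))\psi(s)\dd s .
\end{equation}

\paragraph{The zero-wealth boundary.}
By (b), almost everywhere,
\[
 \PP\X=(\ee^\zeta-1)\mathbf 1_{\{\zeta>\zeta_L\}}+\kappa\Bigl(1+\frac{1-\gamma}\gamma\ee^{\zeta-\zeta_H}\Bigr)\mathbf 1_{\{\zeta>\zeta_H\}}.
\]
Let $\Phi$ be the potential of the last term, and fix $\tau_0\in(0,\tau_p)$. We write Duhamel's formula from $\tau_0$, with $u=\tau-s$ as the variable of integration, and differentiate it in $\tau$. This gives
\[
 \X_\tau=\g(\tau-\tau_0,\cdot)*\X_\tau(\tau_0,\cdot)+\int_{\tau_0}^\tau\g(\tau-s,\zeta-\zeta_L(s))(1-L(s))\zeta_L'(s)\dd s+\Phi_\tau .
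\]
The left side vanishes for $\zeta<\zeta_L(\tau)$. Differentiating in $\zeta$ and letting $\zeta\uparrow\zeta_L(\tau)$, we obtain from \eqref{eq:jump}, for $\tau_0<\tau\le\tau_p+h_*$,
\begin{multline}\label{eq:VL}
 \frac{1-L(\tau)}{2a}\,\zeta_L'(\tau)+\int_{\tau_0}^\tau\g_y\bigl(\tau-s,\zeta_L(\tau)-\zeta_L(s)\bigr)(1-L(s))\zeta_L'(s)\dd s\\
 +\int_\R\g\bigl(\tau-\tau_0,\zeta_L(\tau)-y\bigr)\chi(y)\dd y+f(\tau,\zeta_L(\tau))=0 .
\end{multline}
Here $\chi=\X^0_{\tau\zeta}(\tau_0,\cdot)=(\X^0_\tau+W^0_\tau)(\tau_0,\cdot)$ is bounded by (f). The forcing term $f=\Phi_{\tau\zeta}$ vanishes for $\tau\le\tau_p$, and for $\tau>\tau_p$ it is
\begin{equation}\label{eq:f}
 f(\tau,\zeta)=\kappa\int_{\tau_p}^\tau\!\int_0^\infty\Bigl(1+\frac{1-\gamma}\gamma\ee^x\Bigr)\g_{uy}(\tau-s,\zeta-\zeta_H(s)-x)\dd x\dd s .
\end{equation}
The frozen-income boundary solves \eqref{eq:VL} with $f=0$ for all $\tau>\tau_0>0$.

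\begin{lemma}\label{lem:f}
For each $\eps\in(0,1)$ there is $h_\eps>0$ such that, for $0<h\le h_\eps$, all $k\ge0$ and all complex $\zeta$ with $|\zeta-\zeta_L(\tau_p)|\le1$,
\[
 |\partial_\tau^kf(\tau,\zeta)|\le h\,(k!)^2\Bigl(\frac2{(1-\eps)^3\tau_p\ell}\Bigr)^k .
\]
In this region $f$ is holomorphic in $\zeta$, and it is smooth across $\tau=\tau_p$.
\end{lemma}

\begin{proof}
The kernel in \eqref{eq:f} vanishes to infinite order at $s=\tau$, so the derivatives in $\tau$ fall on the kernel only. Apply \eqref{eq:kernel} of the appendix with $\eta=\zeta_H(s)+x$. By Theorem~\ref{thm:entry}, $\eta^2\ge\zeta_H(\tau)^2\ge4(1-\eps)a\tau_p\ell$ for small $h$. The remaining integral is at most $Ch\ee^{-2\zeta_H(\tau)}\le h$. All derivatives therefore tend to zero as $h\downarrow0$, which gives the smoothness across $\tau_p$.
\end{proof}

\paragraph{The purchase boundary.}
Let $\omega_1>0$ be any constant. Write the integral in \eqref{eq:Y} as $\int_0^h\GG(u,\zeta-\zeta_H(\tau-u))\dd u$. The integrand vanishes at $u=h$, so the $\tau$-derivative of the integral is $\int_{\tau_p}^\tau\g\,\omega\dd s$. This converges at $\tau_p$ because $\omega\dd s=|\mathrm d\zeta_H|$. Since $Y=0$ for $\zeta>\zeta_H(\tau)$, applying $\partial_\tau-\omega_1\partial_\zeta$ to \eqref{eq:Y} gives
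\[
 \kappa\int_{\tau_p}^\tau\g(\tau-s,\zeta-\zeta_H(s))\,(\omega(s)-\omega_1)\dd s=\ee^{-r\tau}-Z_\tau+\omega_1Z_\zeta\qquad(\zeta>\zeta_H(\tau)).
\]
We now apply $\omega_1-b_0-2a\partial_\zeta$ and let $\zeta\downarrow\zeta_H(\tau)$. Put
\[
 \bar\omega(s,\tau)=\frac{\zeta_H(s)-\zeta_H(\tau)}{\tau-s},\qquad
 E=\frac1{\kappa\omega_1}(\omega_1-b_0-2a\partial_\zeta)\bigl(\ee^{-r\tau}-Z_\tau+\omega_1Z_\zeta\bigr).
\]
By \eqref{eq:jump} and the identity $-2a\g_y=(y/u+b_0)\g$,
\begin{equation}\label{eq:VH}
 \frac{\omega(\tau)}{\omega_1}-1=\frac1{\omega_1}\int_{\tau_p}^\tau\bigl(\bar\omega(s,\tau)-\omega_1\bigr)\bigl(\omega(s)-\omega_1\bigr)\,\g\bigl(\tau-s,\zeta_H(\tau)-\zeta_H(s)\bigr)\dd s+E(\tau,\zeta_H(\tau)).
\end{equation}
The integral is quadratic in the deviation of the speed from $\omega_1$. This is the property used in Section~\ref{sec:complex}.

\subsection{Analyticity away from the start of the window}
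We use a standard criterion. A locally bounded map into a space of bounded functions is holomorphic if its value at each point is holomorphic along complex lines.

Fix $\tau_*>0$ and let $\mathbb D$ be the closed complex unit disc centered at $\zeta_L^0(\tau_*)$. Choose $\tau_0\in(0,\tau_*)$ with $|\zeta_L^0-\zeta_L^0(\tau_*)|<\frac12$ on $[\tau_0,\tau_*]$, and put $\vartheta_*=\tau_*-\tau_0$. Let $\mathbb F$ be the Banach space of continuous functions on $[0,1]\times\mathbb D$ that are holomorphic in the second variable in the interior of $\mathbb D$.

\begin{lemma}\label{lem:S}
There is a holomorphic function $\mathcal S$ on a neighborhood of $(\vartheta_*,0)$ in $\mathbb C\times\mathbb F$ such that $L^0(\tau_0+\vartheta)=\mathcal S(\vartheta,0)$ for real $\vartheta$ near $\vartheta_*$. If $\tau_*=\tau_p$, then for such $\vartheta$ also
\[
 L(\tau_0+\vartheta)=\mathcal S(\vartheta,f_\vartheta),\qquad f_\vartheta(t,\zeta)=f(\tau_0+\vartheta t,\zeta).
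\]
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the space of bounded continuous complex functions on $(0,1]$. For $m\in\mathbb B$ put
\[
 \eta(t)=\zeta_L^0(\tau_0)+\vartheta\int_0^tm,\qquad \bar m(s,t)=b_0+\frac1{t-s}\int_s^tm .
\]
For $g\in\mathbb F$ define
\begin{multline*}
 \mathcal T(m,\vartheta,g)(t)=\frac{1-\ee^{\eta(t)}}{2a}m(t)
 -\int_0^t\sqrt{\frac{\vartheta}{4\pi a(t-s)}}\,\frac{\bar m}{2a}\,\ee^{-\vartheta(t-s)(r+\bar m^2/(4a))}\bigl(1-\ee^{\eta(s)}\bigr)m(s)\dd s\\
 +\int_\R\g(\vartheta t,\eta(t)-y)\chi(y)\dd y+g(t,\eta(t)).
\end{multline*}
Equation \eqref{eq:VL} says that $m(t)=\zeta_L'(\tau_0+\vartheta t)$ solves $\mathcal T(m,\vartheta,f_\vartheta)=0$. Likewise $m^0_\vartheta(t)=(\zeta_L^0)'(\tau_0+\vartheta t)$ solves $\mathcal T(m^0_\vartheta,\vartheta,0)=0$.

In the third term, the substitution $y=\zeta^0_L(\tau_0)+\sqrt t\,y'$ produces the Gaussian $\exp(-(y'+O(\sqrt t))^2/(4a\vartheta))$ with a bounded prefactor. Hence $\mathcal T$ is a bounded holomorphic map into $\mathbb B$ near $(m^0_{\vartheta_*},\vartheta_*,0)$.

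Its derivative in $m$ at that point has the form $\frac{1-\ee^{\eta}}{2a}(\mathrm{Id}+\mathcal K)$, where
\[
 |\mathcal K\dot m(t)|\le\frac C{\sqrt t}\int_0^t|\dot m|+C\int_0^t\Bigl(|\dot m(s)|+\frac1{t-s}\int_s^t|\dot m|\Bigr)\frac{\mathrm ds}{\sqrt{t-s}}\le C\int_0^t\frac{|\dot m(s)|}{\sqrt{t-s}}\dd s .
\]
The last step is Fubini's theorem. Iteration gives $\|\mathcal K^j\|\le C^j/\Gamma(1+j/2)$, so the derivative is invertible.

The holomorphic implicit function theorem now gives a locally unique solution $m(\vartheta,g)$, and we put $\mathcal S=\ee^{\eta(1)}$. The two solutions above depend continuously on $\vartheta$ and equal $m^0_{\vartheta_*}$ at $\vartheta_*$. For $\vartheta$ near $\vartheta_*$ they therefore coincide with $m(\vartheta,f_\vartheta)$ and $m(\vartheta,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Lemma~\ref{lem:S} shows that $L^0$ is analytic, and $L=L^0$ on $(0,\tau_p]$.

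For $\tau>\tau_p$ we use (g). Fix $h_0>0$ and $\alpha\in(0,1)$. Consider the functions $\tilde\rho$ in the parabolic H\"older space $C^{1+\alpha/2,2+\alpha}([0,1]\times[0,p])$ with $\tilde\rho(0,\cdot)=\rho(h_0,\cdot)$, and the map
\[
 (\vartheta,\tilde\rho)\mapsto\Bigl(\tilde\rho_t-\vartheta\mathcal A(\tilde\rho),\ \ \tilde\rho_w(\cdot,0)-\frac a{1-\ee^{\tilde\rho(\cdot,0)}},\ \ \tilde\rho_w(\cdot,p)-\frac{a\gamma}\kappa\Bigr).
\]
Its first component lies in $C^{\alpha/2,\alpha}$. The other two lie in $C^{(1+\alpha)/2}([0,1])$ and vanish at $t=0$. For every $\vartheta>0$ the map vanishes at $\rho_\vartheta(t,w)=\rho(h_0+\vartheta t,w)$. It is analytic near this point, because the H\"older spaces are Banach algebras.

Its derivative in $\tilde\rho$ is a linear uniformly parabolic operator with smooth coefficients, oblique boundary conditions and zero initial value. Such a problem has a unique solution in $C^{1+\alpha/2,2+\alpha}$ for all data in the spaces above \citep[Theorem IV.5.3]{LSU}. By the implicit function theorem, the continuous curve $\vartheta\mapsto\rho_\vartheta$ is analytic. Evaluation at $t=1$ shows that $L$ and $H$ are analytic for $h>h_0$. By (b), so are $d$ and $\zb$.
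\end{proof}

\subsection{Extension to complex times}\label{sec:complex}

\begin{proposition}\label{prop:disc}
For each $\eps\in(0,\frac18)$ there is $c>0$ such that, for all small $h>0$, the function $L$ extends holomorphically to the disc of radius $ch^{1+\eps}$ about $\tau_p+h$, with $|L|\le1$ there.
\end{proposition}

\begin{proof}
Let $\tau_1=\tau_p+h_1$, $\omega_1=\omega(\tau_1)$, $\zeta_*=\zeta_H(\tau_1)$ and $\delta=1/200$. Consider the sector
\[
 S=\{\tau_1+t:\ 0<|t|<h_1^{1+\eps},\ |\arg t|<\pi/16\}.
\]
Below, $o(1)$ refers to $h_1\downarrow0$. By Theorem~\ref{thm:entry}, $\omega_1=h_1^{-1+o(1)}$ and $\omega_1h_1\to0$. Moreover $\omega(s)/\omega_1=1+o(1)$ for real $s$ with $|s-\tau_1|\le h_1^{1+\eps}$.

\emph{The fixed point problem.} Let $\phi=(\phi_1,\phi_2)$ be holomorphic on $S$ with supremum norm $\|\phi\|<\delta$. Keep the true boundaries at real times up to $\tau_1$, and continue them to $S$ by integrating
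\[
 \zeta_L'=\zeta_L'(\tau_p)+\phi_1,\qquad -\zeta_H'=\omega=\omega_1(1+\phi_2).
\]
Then, on $S$,
\begin{equation}\label{eq:move}
 |\zeta_L-\zeta_L(\tau_p)|\le Ch_1,\qquad |\zeta_H-\zeta_*|\le h_1^{\eps}.
\end{equation}
For $\tau\in S$, take the integrals in $s$ in \eqref{eq:Z}, \eqref{eq:VL}, \eqref{eq:f} and \eqref{eq:VH} along the real axis up to $\tau_1$, and then along the segment from $\tau_1$ to $\tau$. Derivatives of $Z$ are taken on its kernel. On this path $u=\tau-s$ satisfies $|\arg u|\le\pi/16$, and the length of the path from $s$ to $\tau$ is at most $2|u|$.

Solve \eqref{eq:VL} for the factor $\zeta_L'(\tau)$ in its first term, subtract $\zeta_L'(\tau_p)$, and call the result $\mathcal M_1(\phi)(\tau)$. Let $\mathcal M_2(\phi)(\tau)$ be the right side of \eqref{eq:VH}. We claim that, uniformly in $\phi$ and $\tau$,
\begin{equation}\label{eq:M}
 |\mathcal M_1|=o(1),\qquad |\mathcal M_2|\le12\delta^2+o(1).
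\end{equation}

\emph{The recent part of the integral in \eqref{eq:VH}.} On the part of the path after $\tau_1-h_1^{1+\eps}$ we have $|\omega/\omega_1-1|\le\delta$, and hence $|\bar\omega/\omega_1-1|\le2\delta$. It follows that $\operatorname{Re}\bigl(u(\bar\omega-b_0)^2\bigr)\ge\omega_1^2|u|/2$ and
\[
 |\g(u,-\bar\omega u)|\le(4\pi a|u|)^{-1/2}\exp\bigl(-\omega_1^2|u|/(8a)\bigr).
\]
In terms of the arc length $t\le2|u|$, this part contributes at most
\[
 2\delta^2\omega_1\int_0^\infty(2\pi at)^{-1/2}\ee^{-\omega_1^2t/(16a)}\dd t=2\sqrt8\,\delta^2\le6\delta^2 .
\]

\emph{The remote part.} For real $s\in(\tau_p,\tau_1-h_1^{1+\eps})$ put $D=\zeta_H(s)-\zeta_*$. Then $D\ge\frac12\omega_1h_1^{1+\eps}\ge h_1^{2\eps}$ and $h_1^2\le|u|\le2h_1$. We have
\[
 \zeta_H(s)-\zeta_H(\tau)-b_0u=D+\omega_1(\tau-\tau_1)(1+\delta')+O(h_1),\qquad|\delta'|\le\delta .
\]
This number has modulus at least $D/2$ and argument at most $\pi/8$ in absolute value. Hence $|\g|\le Ch_1^{-1}\ee^{-cD^2/h_1}$. Also $|\bar\omega-\omega_1|\le C(1+D)h_1^{-2}$ and $|\omega(s)-\omega_1|\dd s\le|\mathrm dD|+\omega_1\dd s$. This part is therefore $O\bigl(h_1^{-C}\exp(-ch_1^{4\eps-1})\bigr)=o(1)$.

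\emph{The term $E$.} The function $E$ is a linear combination of $\ee^{-r\tau}$, with a bounded coefficient, and of derivatives of $Z$ of order at most two, with coefficients $O(\omega_1)$. Split $Z=Z_1+Z_2$, where $Z_1$ is the integral over $s\le7\tau_p/8$. For complex $\zeta$ with $|\zeta-\zeta_*|\le1$, the quantity $y=\zeta-\zeta_L(s)+x+b_0u$ in the Gaussian has real part at least $\zeta_*+x-C$ and bounded imaginary part. Recall that $\zeta_*^2\sim4a\tau_p\log(1/h_1)$.

In $Z_2$ we have $|u|\le\tau_p/4$ and $\operatorname{Re}(y^2/u)\ge0.9|y|^2/|u|$. So $Z_2$ and its derivatives of order at most two are $O(h_1^3)$, and they contribute $o(1)$ to $E$.

The function $Z_1$ does not depend on $\phi$. It is holomorphic on the polydisc $|\tau-\tau_1|\le1/\log(1/h_1)$, $|\zeta-\zeta_*|\le1$. There $\operatorname{Re}(y^2/u)\ge(1-o(1))|y|^2/\tau_p$, so $|Z_1|\le h_1^{1-o(1)}$. By Cauchy's estimates, the same bound holds for its derivatives of order at most three on the polydisc of half the size. With \eqref{eq:move} we obtain
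\[
 |E(\tau,\zeta_H(\tau))-E(\tau_1,\zeta_*)|\le\omega_1h_1^{1+\eps-o(1)}+o(1)=o(1).
\]
At $\tau=\tau_1$ the true boundary satisfies \eqref{eq:VH} with zero left side. The two preceding steps also apply at $\tau_1$, so $|E(\tau_1,\zeta_*)|\le6\delta^2+o(1)$. This proves \eqref{eq:M} for $\mathcal M_2$.

\emph{The map $\mathcal M_1$.} In \eqref{eq:f} we have $|u|\le2h_1$. The number $\zeta_H(s)+x-\zeta_L(\tau)-b_0u$ has real part at least $\zeta_*+x-C$ and bounded imaginary part. Hence $f(\tau,\zeta_L(\tau))=o(1)$.

The term of \eqref{eq:VL} that contains $\chi$ is a fixed holomorphic function of $(\tau,\zeta_L(\tau))$. By \eqref{eq:move} it converges to its value at $\tau_p$.

In the remaining integral the difference quotients of $\zeta_L$ are bounded, so the integrand is $O(|u|^{-1/2})$. For fixed small $s_0>0$, the part after $\tau_p-s_0$ is therefore $O(\sqrt{s_0})$. The part before $\tau_p-s_0$ converges uniformly to its value at $\tau_p$. Comparing with \eqref{eq:VL} at $\tau=\tau_p$, we get $\mathcal M_1=o(1)$. This proves \eqref{eq:M}.

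\emph{Conclusion.} Parametrize the segment by $s=\tau_1+t(\tau-\tau_1)$, $0<t<1$. The bounds above then show that $\mathcal M(\phi)(\tau)$ is holomorphic in $\tau\in S$, and holomorphic in $\phi$ along complex lines. For small $h_1$, \eqref{eq:M} gives $\|\mathcal M(\phi)\|\le\delta/8$ whenever $\|\phi\|<\delta$. By Cauchy's estimate, $\mathcal M$ has Lipschitz constant at most $1/4$ on the ball $\|\phi\|\le\delta/2$. It therefore has a fixed point in this ball.

The same estimates apply when $\phi$ is only a bounded continuous complex function on $S\cap\R$. They give uniqueness of the fixed point in the corresponding ball. The restriction of the holomorphic fixed point is such a fixed point. So is the pair defined by the true boundaries, whose norm is $o(1)$. The two coincide, and thus $L$ extends holomorphically to $S$. By \eqref{eq:move}, $|L|\le1$ there.

Finally, each small $h$ has the form $h_1+\frac12h_1^{1+\eps}$, and $S$ then contains a disc of radius $ch^{1+\eps}$ about $\tau_p+h$.
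\end{proof}

\subsection{Growth of the derivatives}
Put $x_n=2n^2/(\tau_p\log n)$ and $M_n=\max_I|L^{(n)}|$. By Stirling's formula, \eqref{eq:main} is equivalent to $M_n^{1/n}/x_n\to\ee^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}: upper bound]
Fix $\eps\in(0,\frac18)$ and a small $h_0>0$. On the parts of $I$ where $h\le0$ or $h\ge h_0$, part (i) gives $|L^{(n)}|\le C^nn!$. For $n^{\eps-1}\le h\le h_0$, Proposition~\ref{prop:disc} and Cauchy's estimate give
\[
 |L^{(n)}(\tau)|\le n!\,\bigl(Cn^{1-\eps^2}\bigr)^n .
\]
The $n$th roots of both bounds are $o(x_n)$.

Now let $0<h\le n^{\eps-1}$ with $n$ large. By Lemma~\ref{lem:S}, $L(\tau_0+\vartheta)=\mathcal S(\mathbf c(\vartheta))$, where $\mathbf c(\vartheta)=(\vartheta,f_\vartheta)$. We have $\partial_\vartheta^kf_\vartheta(t,\zeta)=t^k\partial_\tau^kf(\tau_0+\vartheta t,\zeta)$. At all the times involved, either $f$ vanishes to infinite order or $\ell\ge(1-\eps)\log n$. With the maximum norm on $\mathbb C\times\mathbb F$, Lemma~\ref{lem:f} gives
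\[
 \|\mathbf c^{(k)}(\vartheta)\|\le R^{k-1}(k!)^2\quad(k\ge1),\qquad R=\frac2{(1-\eps)^4\tau_p\log n}\le1 .
\]
The chain rule estimate \eqref{eq:chain} of the appendix yields
\[
 |L^{(n)}(\tau)|\le R^n(n!)^2\exp\bigl(C\sqrt{n\log n}\,\bigr).
\]
Letting $\eps\downarrow0$ gives $\limsup M_n^{1/n}/x_n\le\ee^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}: lower bound]
Choose $h_0\in(0,1)$ such that $[\tau_p,\tau_p+h_0]\subset I$ and $L\le L^0$ on this interval. Let $\psi$ be a cutoff function of Gevrey order $3/2$, with $0\le\psi\le1$, equal to one near zero and supported in $(-h_0,h_0)$. Put $\phi(h)=\psi(h)(L^0-L)(\tau_p+h)$ for $h\ge0$, and $\phi=0$ for $h<0$. This function is smooth and nonnegative. Since $L^0$ is analytic, and $L$ is analytic where $\psi$ is not locally constant,
\begin{equation}\label{eq:cut}
 \|\phi^{(n)}\|_\infty\le M_n+C^n(n!)^{3/2}.
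\end{equation}

The Laplace transform $\widehat\phi(w)=\int_0^\infty\ee^{-wh}\phi(h)\dd h$ is entire, with $|\widehat\phi|\le1$ on $\operatorname{Re}w\ge0$. The Poisson inequality for bounded holomorphic functions on a half-plane \citep[Chapter III]{Ko} reads
\begin{equation}\label{eq:poisson}
 \log\widehat\phi(x_n)\le\frac1\pi\int_\R\frac{\log|\widehat\phi(\mathrm ix_ny)|}{1+y^2}\dd y .
\end{equation}
Integration by parts gives $|\widehat\phi(\mathrm ix_ny)|\le\|\phi^{(k)}\|_\infty(x_n|y|)^{-k}$ for every $k$. For fixed $y\ne0$ take $k=\lfloor n\sqrt{|y|}\rfloor$, so that $x_k\sim x_n|y|$. The upper bound just proved and \eqref{eq:cut} give
\[
 \limsup_{n\to\infty}\frac1n\log|\widehat\phi(\mathrm ix_ny)|\le-2\sqrt{|y|}.
\]

Suppose that $M_n^{1/n}\le q\ee^{-2}x_n$ along a subsequence, with $0<q<1$. Along it, the choice $k=n$ bounds the same upper limit by $\log q-2-\log|y|$. This is strictly less than $-2\sqrt{|y|}$ for $|y|$ near one. The integrands in \eqref{eq:poisson} are nonpositive, so Fatou's lemma gives, along the subsequence,
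\begin{equation}\label{eq:strict}
 \limsup\frac1n\log\widehat\phi(x_n)<-\frac2\pi\int_\R\frac{\sqrt{|y|}}{1+y^2}\dd y=-2\sqrt2 .
\end{equation}

On the other hand, let $h_n=\tau_p\log n/(\sqrt2\,n)$. For $h_n\le h\le(1+1/n)h_n$ we have $x_nh=(\sqrt2+o(1))n$, and Theorem~\ref{thm:flat} gives $\log\phi(h)=-(\sqrt2+o(1))n$. Since $\phi\ge0$, it follows that $\log\widehat\phi(x_n)\ge-(2\sqrt2+o(1))n$. This contradicts \eqref{eq:strict}. Hence $\liminf M_n^{1/n}/x_n\ge\ee^{-2}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The smoothness theorem of \citet{HJ} improves to analyticity at all times but one, and around that time it improves exactly to \eqref{eq:main}. The leading constants in Theorems~\ref{thm:flat}--\ref{thm:last} involve only $\tau_p$ for a common reason. The distance to the purchase boundary is proportional to the volatility $\sqrt{2a}$ of consumption, and the cost of crossing that distance is measured in the same unit. Preferences and the risk premium therefore cancel at leading order.

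These results are limits, and the expansion of the purchase boundary proceeds on the scale $\sqrt{\log(1/h)}$. We make no claim about their accuracy at horizons of economic size. We have also used the constant price and the Merton payoff at retirement, which determine the tail in Lemma~\ref{lem:tail}. In models with transaction costs or job switching the corresponding tail is different. It would be interesting to find the regularity classes that it produces there.

\appendix
\section{Two explicit estimates}

\paragraph{Time derivatives of the kernel.}
Fix $\eps\in(0,1)$ and let $\zeta$ range over a bounded subset of $\mathbb C$. For all sufficiently large real $\eta$, all $u\in(0,1]$ and all $k\ge0$,
\begin{equation}\label{eq:kernel}
 |\partial_u^k\g_{uy}(u,\zeta-\eta)|\le\ee^{-2\eta}(k!)^2\Bigl(\frac{8a}{(1-\eps)^2\eta^2}\Bigr)^k .
\end{equation}
To see this, note that on the circle $|u'-u|=(1-\eps)u$ we have $\operatorname{Re}(1/u')\ge1/(2u)$ and $|u'|\ge\eps u$. Moreover $(\zeta-\eta+b_0u')^2=\eta^2+O(\eta)$, and $\g_{uy}/\g$ is a polynomial in $y$ and $1/u$. Hence, for large $\eta$,
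\[
 |\g_{uy}(u',\zeta-\eta)|\le\exp\Bigl(-\frac{\eta^2}{8au}+C_\eps\frac\eta u\Bigr)\le\ee^{-2\eta}\ee^{-A/u},\qquad A=\frac{(1-\eps)\eta^2}{8a}.
\]
Cauchy's estimate and the inequality $u^{-k}\ee^{-A/u}\le k!\,A^{-k}$ give \eqref{eq:kernel}.

\paragraph{The chain rule.}
Let $\mathcal S$ be holomorphic and bounded by $C_1$ on the ball of radius $\varrho$ about $\mathbf c(\vartheta)$ in a Banach space. Suppose that $\mathbf c$ is a smooth curve with $\|\mathbf c^{(k)}(\vartheta)\|\le R^{k-1}(k!)^2$ for $k\ge1$. Then
\begin{equation}\label{eq:chain}
 |(\mathcal S\circ\mathbf c)^{(n)}(\vartheta)|\le C_1R^n(n!)^2\exp\Bigl(2\sqrt{\frac{\ee n}{\varrho R}}\Bigr).
\end{equation}
Indeed, by Cauchy's estimate and polarization, the $j$-linear form $D^j\mathcal S/j!$ has norm at most $C_1(\ee/\varrho)^j$. Fa\`a di Bruno's formula gives
\[
 \frac{|(\mathcal S\circ\mathbf c)^{(n)}|}{n!}\le C_1\sum_{j=1}^n\Bigl(\frac\ee\varrho\Bigr)^jR^{n-j}\sum_{\substack{k_1+\dots+k_j=n\\k_i\ge1}}k_1!\cdots k_j! .
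\]
The inner sum has $\binom{n-1}{j-1}\le n^j/j!$ terms, and each is at most $(n-j+1)!\le n!/j!$. The inequality $\sum_jy^j/(j!)^2\le\ee^{2\sqrt y}$ now gives \eqref{eq:chain}.

\end{document}
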